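# Policy Gradient Learns Near-Optimal Distributed LQ Regulators Without Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for learning distributed Linear Quadratic (LQ) regulators rest on special structure, chiefly Quadratic Invariance (QI). Without it, the cost can have exponentially many local minima. We prove that zeroth-order policy gradient nevertheless comes within a factor $1+\epsilon$ of the best linear controller, from any initialization and for every local information structure, provided that the network is hyperfinite. This covers lattices and bounded-degree planar networks. For fixed $\epsilon$ and horizon, $O(n^2)$ rollouts suffice on $n$ nodes when only the total cost is observed. When local costs are observed, the number of rollouts is independent of $n$. Conversely, such local learning is possible only on hyperfinite networks. For networks of subexponential growth, we also learn near-optimal stabilizing controllers in infinite horizon.

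## 1 Introduction

A controller can be tuned without a model by perturbing its gains, running the plant, and moving against the observed cost. For the centralized state-feedback LQ problem, this procedure finds the global optimum (Fazel et al., 2018; Malik et al., 2020). Furieri, Zheng and Kamgarpour (2020) obtained the same conclusion for distributed output feedback in finite horizon. Their proof requires a gradient dominance inequality, which they established for all QI problems (Rotkowitz and Lall, 2006) and for some other instances.

Roughly, QI requires each controller to know everything known to the controllers whose actions it can sense. Fully decentralized and nearest-neighbour architectures on a connected plant typically violate this requirement. These are also the architectures whose difficulty motivates model-free design. Their costs can have many bad local minima, so gradient dominance fails.

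We show that policy gradient still works on such problems. Its exploration noise acts as a temperature, and the geometry of the network takes over the role of QI.

**Our contributions.** The information structure is arbitrary throughout, except that information travels at finite speed.

1. On hyperfinite networks, gradient dominance holds for *randomized* gains, up to a relative error $\epsilon$ and with a constant independent of the network size (Theorem 1).
2. The algorithm of Furieri et al. (2020), changed only by a smooth saturation of the gains, reaches $(1+\epsilon)$ times the global optimum in $O(n^2)$ rollouts. A local version needs $O(1)$ rollouts (Theorem 2).
3. Under subexponential growth, finite rollouts yield a stabilizing periodic controller that is near-optimal in infinite horizon among all admissible linear controllers (Theorem 3).
4. Hyperfiniteness is necessary for local learning. On general bounded-degree networks, approximation is NP-hard even when the model is known (Theorem 4).

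**Related work.** Furieri and Kamgarpour (2020) found non-QI problems with a unique stationary point. For general networked problems, Li et al. (2022) and Qu et al. (2020) guarantee approximate stationarity, and Feng and Lavaei (2019) showed that the stabilizing gains can form exponentially many components. Shin et al. (2023) and Zhou and Matias (2026) approach the centralized optimum by enlarging the communication radius. Here the information structure stays fixed as $\epsilon\to0$.

Global bounds for Langevin-type algorithms are in general exponential in the dimension (Raginsky et al., 2017). Our analysis draws on the free-energy method of Holley (1971) and on the study of slowly mixing dynamics through local stationarity (Balasubramanian et al., 2022; Liu et al., 2024). Cutting a graph into small pieces is a classical route to approximation schemes (Lipton and Tarjan, 1980; Hassidim et al., 2009). In this paper the partition appears only in the proof.

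The closest work is that of Hutchcroft, Rospuskova and Tamuz (2026) on a binary coordination game. They show that local coordination is possible exactly on amenable (hyperfinite) graphs, and that logit dynamics achieves it there. Our necessity proof reduces LQ control to their setting. Our positive results must also handle general nonconvex costs, unbounded gains, cost-only feedback and closed-loop stability.

## 2 Background and Problem Statement

**Notation.** The graph $G$ has $n$ nodes and degree at most $\Delta$. The set $B(S,r)$ consists of the nodes within distance $r$ of a node or set $S$. Norms are Euclidean or spectral unless marked. The letter $c$ denotes constants that depend only on $\Delta$ and on the parameters $\Lambda,\kappa,N$ below, and may change from line to line. Always $0<\epsilon\le 1/2$.

### 2.1 The LQ problem on a network

Node $i$ owns components $x_t^i,u_t^i,y_t^i$ of the system

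$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t .$$

Policies have the form $u_t=\bar Ky_t+\sum_{s\le t}K_{t,s}y_s$, where $\mathbf K=(K_{t,s})$ lies in a sparsity subspace $\mathcal K$ of dimension $d\geq1$. The baseline gain $\bar K$ is fixed and can be taken to be zero except in Section 4.2. The problem is

$$J^\star=\inf_{\mathbf K\in\mathcal K}J(\mathbf K),\qquad J(\mathbf K)=\mathbb E\Big[\sum_{t=0}^{N}y_t^{\mathsf T}M_ty_t+\sum_{t=0}^{N-1}u_t^{\mathsf T}R_tu_t\Big].$$

An *instance* is a problem of this form satisfying two assumptions.

**Assumption 1 (local plant).** The local dimensions lie between $1$ and $\Lambda$. The $(i,j)$ blocks of $A_t,B_t,C_t$ have norm at most $\Lambda$ and vanish if $\operatorname{dist}(i,j)>1$. The weights $M_t,R_t$ are block diagonal with eigenvalues in $[1/\Lambda,\Lambda]$. The vectors $x_0^i,w_t^i,v_t^i$ are independent, have norm at most $\Lambda$, and have covariance at least $I/\Lambda$. The noises $w,v$ have mean zero.

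**Assumption 2 (local information).** The input $u_t^i$ can use $y_s^j$ only if $\operatorname{dist}(i,j)\le\kappa(t-s+1)$. This also applies to $\bar K$, whose blocks have norm at most $\Lambda$.

We parametrize the free entries of $\mathbf K$ as $\rho\sin z_1,\dots,\rho\sin z_d$, with saturation level $\rho\ge1$, and write $\mathbf K(z)$ for the result. Let $F_i(z,\xi)$ be the cost incurred at node $i$ in a rollout with disturbances $\xi$. Put

$$F=\sum_iF_i,\qquad f(z)=\mathbb E_\xi F(z,\xi)=J(\mathbf K(z)),\qquad \ell=(\kappa+2)(N+1).$$

Then $f$ is a smooth function on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

**Lemma 1.** *The cost $F_i$ depends only on the gains and disturbances in $B(i,\ell)$. Moreover $d\le cn$ and, with $H=c\rho^{2N}\geq1$,*

$$0\le F_i\le H,\quad \|\nabla f\|_\infty\le H,\quad \|\nabla^2f\|\le H,\quad \operatorname{Var}_\xi F\le H^2n,\quad J^\star\ge n/\Lambda^2 .$$

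The saturation level need not grow with the network.

**Lemma 2.** *For $\rho=\epsilon^{-c}$, every instance satisfies $f_{\min}:=\min f\le(1+\epsilon/2)J^\star$.*

Both lemmas are proved in Appendix A. From now on $\rho$ has this value.

## 3 Gradient Dominance Without QI

A family $\mathcal G$ of graphs is *hyperfinite* if there is a nonincreasing function $\Phi$ with the following property. For every $\delta>0$, each graph in $\mathcal G$ splits into components of at most $\Phi(\delta)$ nodes after at most $\delta n$ edges are deleted.

Bounded-degree planar graphs have $\Phi(\delta)=O(\delta^{-2})$ (Lipton and Tarjan, 1980), and subgraphs of $\mathbb Z^D$ have $\Phi(\delta)=O(\delta^{-D})$. Expanders are not hyperfinite. Our bounds are expressed through

$$\mathcal T(\epsilon)=\exp\big(\epsilon^{-c}\,\Phi(\epsilon^{c})\big),$$

which does not depend on $n$.

Even on a path, $J$ can have $2^n$ local minima, some with relative error bounded away from zero (Appendix E). Thus $\|\nabla f\|$ cannot control the optimality gap. It becomes possible to control the gap once the gains are random.

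**Theorem 1.** *Let $\mathcal G$ be hyperfinite. There are $\theta>0$ and $\mu\ge1/\mathcal T(\epsilon)$ such that, for every instance on a graph in $\mathcal G$ and every smooth positive probability density $\nu$ on $\mathbb T^d$,*

$$\mu\Big(\mathbb E_\nu f-(1+\epsilon)J^\star\Big)\le\mathbb E_\nu\big\|\nabla f+\theta\nabla\log\nu\big\|^2 .$$

The right side is the squared Wasserstein gradient of the regularized cost $\mathbb E_\nu[f+\theta\log\nu]$. The idea is that a policy which is far from optimal can be improved separately on many small pieces of the network, and each piece has only a bounded barrier to cross. The proof is in Appendix B.

## 4 Learning a Near-Optimal Distributed Policy

Algorithm 1 is the method of Furieri et al. (2020), applied to the saturated gains. It observes one number per rollout.

> **Algorithm 1 (total cost).** For $k=0,\dots,T-1$:
> 1. Draw $p$ uniformly from the sphere of radius $r$ in $\mathbb R^d$.
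> 2. Run $\mathbf K(z_k+p)$ once and observe the total cost $\hat F$.
> 3. Set $z_{k+1}=z_k-\eta\,(d/r^2)\,\hat F\,p$.

In Algorithm 2, each node $i$ updates the coordinates $z^i$ of its own rows of $\mathbf K$.

> **Algorithm 2 (local costs).** For $k=0,\dots,T-1$:
> 1. Each node draws an independent standard Gaussian vector $g^i$.
> 2. The network runs $\mathbf K(z_k-rg)$ once. Node $i$ collects $\hat F^i=\sum_{j\in B(i,\ell)}F_j$.
> 3. Node $i$ sets $z^i_{k+1}=z^i_k+\big(\eta\hat F^i/r+\sqrt{2\eta\theta}\big)g^i$.

### 4.1 Sample-complexity bounds

**Theorem 2.** *Let $\mathcal G$ be hyperfinite. For every instance on a graph in $\mathcal G$ and every $z_0$,*

$$\mathbb E\,J(\mathbf K(z_T))\le(1+\epsilon)J^\star$$

*in each of the following cases.*

1. *Algorithm 1 is run for $T\ge\mathcal T(\epsilon)\,dn$ steps, and $n\ge\mathcal T(\epsilon)$.*
2. *Algorithm 2 is run for $T\ge\mathcal T(\epsilon)$ steps, and $n$ is arbitrary.*

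*The parameters, given in Appendix C, depend only on $\epsilon,\Phi,\Delta,\Lambda,\kappa,N$ and, in case 1, on $n$ and $d$.*

By Markov's inequality, the relative error is at most $\epsilon/\delta$ with probability at least $1-\delta$.

Algorithm 1 adds no noise beyond that of its gradient estimate. On a large network the observed cost concentrates around $f(z_k)$. The estimation noise is therefore nearly isotropic, with an intensity that depends on $z_k$ only through $f(z_k)$. This makes the limiting diffusion reversible, and the inequality behind Theorem 1 drives its cost down. The proof does not need the diffusion to mix.

### 4.2 Infinite horizon

Suppose now that the matrices and noise laws are time-invariant, and that $x_0$ is distributed as $w_0$. Suppose also that the information pattern is invariant under time shifts and admits a known stabilizing baseline:

$$\|(A+B\bar KC)^t\|\le\Lambda\alpha^t,\qquad 0<\alpha<1 .$$

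Let $J_\infty^\star$ be the infimum of the long-run average cost, defined as a $\liminf$, over all causal linear policies obeying the pattern. These policies may be time-varying and have unbounded memory. A family of graphs has *subexponential growth* if $|B(i,r)|\le e^{o(r)}$ uniformly over its graphs and nodes.

**Theorem 3.** *Let $\mathcal G$ have subexponential growth and let $\delta\in(0,1)$. There are $N$ and $T_0$, independent of $n$, such that $T_0\log(2n)$ rollouts of horizon $N$ suffice to learn an admissible $(N+1)$-periodic linear controller with the following property. With probability at least $1-\delta$, it is exponentially stabilizing and has average cost at most $(1+\epsilon)J_\infty^\star$.*

The procedure runs Algorithm 2 with idle margins at both ends of the horizon. It then switches off the learned gains around nodes with unusually large input energy, using a few network-wide sums, and replays the result periodically. Appendix D gives the details.

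### 4.3 Necessity of the geometric condition

Call a learner *$R$-local* if the gains it returns at node $i$ depend only on the graph, on a shared random seed, and on the model data in $B(i,R)$. Disturbances can be generated from the seed. Hence Algorithm 2, started at $z_0=0$, is $O(\ell T)$-local.

**Theorem 4.** *The following statements hold already for $N=2$, $\Lambda=8$ and $\kappa=0$.*

1. *A bounded-degree family $\mathcal G$ is hyperfinite if and only if, for every $\epsilon$, some $R(\epsilon)$-local learner achieves $\mathbb EJ\le(1+\epsilon)J^\star$ on all its instances.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\epsilon>0$ for which no randomized polynomial-time algorithm achieves this guarantee on all graphs of degree at most three, even given the model. Under the same hypothesis, none achieves it on subgraphs of $\mathbb Z^3$ in time polynomial in $n$ and $1/\epsilon$.*

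The proof is in Appendix E.

## 5 Conclusions

For a fixed relative accuracy, learning a distributed LQ regulator does not require QI or a benign landscape. Policy gradient succeeds on every hyperfinite family, and no local method succeeds for all instances on any other bounded-degree family.

These results concern scaling with the network size. The constant $\mathcal T(\epsilon)$ is very large, and Theorem 4 indicates that it cannot be polynomial in $1/\epsilon$. For QI problems, the bound of Furieri et al. (2020) remains much better in $\epsilon$. As in their work, the benchmark is the best linear policy, which nonlinear policies can outperform when QI fails. We leave open whether Theorem 3 holds for all hyperfinite families.

## Appendix A. Properties of the cost function

### A.1 Proof of Lemma 1

A change in $u_t^i$ reaches $y_s^j$ through the plant only if $s>t$ and $\operatorname{dist}(i,j)\le s-t+1$. At time $t'\ge s$, that measurement is available within a further distance $\kappa(t'-s+1)$. The two distances add up to at most $(\kappa+2)(t'-t)$. Concatenating such steps gives a finite-speed property:

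**(FS)** Under any admissible policy, a change in $u^i_t$ affects $y^j_{t'}$, $u^j_{t'}$, or a measurement available to $u^j_{t'}$, only if $\operatorname{dist}(i,j)\le(\kappa+2)(t'-t)$.

The same count shows that a disturbance travels at most distance $\ell$. Thus $F_i$ is a polynomial of degree at most $2N$ in the boundedly many gains in $B(i,\ell)$, with coefficients bounded by $c$. It and its first two derivatives in $z$ are at most $c\rho^{2N}$.

Each coordinate enters at most $c$ local costs, which gives the gradient and Hessian bounds. The costs $F_i$ and $F_j$ are independent when $\operatorname{dist}(i,j)>2\ell$, which gives the variance bound. Finally, $\mathbb E\,y_0^{\mathsf T}M_0y_0\ge\Lambda^{-1}\operatorname{tr}\operatorname{Cov}(v_0)\ge n/\Lambda^2$. ∎

### A.2 Pruning a controller

Let $\tilde{\mathbf u}=\mathbf K\mathbf y$ be the input in excess of the baseline. Write

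$$\mathbf y=\mathbf y^0+\mathbf G\tilde{\mathbf u},\qquad \mathbf u=\mathbf u^0+\mathbf G'\tilde{\mathbf u},$$

where $\mathbf y^0,\mathbf u^0$ are the trajectories for $\mathbf K=0$. Then $\tilde{\mathbf u}=\mathbf Q\mathbf y^0$ with $\mathbf Q=(I-\mathbf K\mathbf G)^{-1}\mathbf K$.

Let $J_i$ be the expected cost at node $i$. Put $q_i=\mathbb E\sum_t\|\tilde u^i_t\|^2$ and $q(S)=\sum_{i\in S}q_i$. Choose $\Gamma,Y\ge1$ so that, for all $\mathbf K$, $S$ and $i$,

$$\|\mathbf G\|,\|\mathbf G'\|\le\Gamma,\qquad \operatorname{Cov}(\mathbf y^0)\succeq I/\Gamma,\qquad q(S)\le\Gamma\!\!\sum_{j\in B(S,\ell)}\!\!J_j(\mathbf K),\qquad J_i(0)\le Y. \tag{1}$$

The second condition holds with a constant independent of $n$ and $N$. Indeed, the map from disturbances to $\mathbf y^0$ has the bounded right inverse $x_0=0$, $v_t=y_t$, $w_t=-B_t\bar Ky_t$. The third also holds with such a constant, because $\tilde u_t=u_t-\bar Ky_t$. For fixed $N$ we may therefore take $\Gamma,Y\le c$. In the setting of Section 4.2 we may take $\Gamma=O(1)$ and $Y=O(N)$, uniformly in $n$ and $N$.

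Set $V=\max_i|B(i,2\ell)|$, $a=16\Lambda\Gamma^3$ and $j_*=1+\lceil4a\log(a/\epsilon)\rceil$.

**Lemma 3.** *Given $\mathbf K\in\mathcal K$ and estimates $\hat q_i\in[q_i/2,2q_i]$, one can select rows of $\mathbf K$, without knowing the plant, so that setting them to zero gives a policy $\mathbf K'$ with*

$$J(\mathbf K')\le(1+\epsilon)J(\mathbf K),\qquad\|\mathbf Q'\|^2\le2\Gamma YV^2(4aV)^{j_*}.$$

*Proof.* For a set $S$ of nodes, obtain $\mathbf K^S$ by zeroing the rows of all pairs $(i,t)$ with $\operatorname{dist}(i,S)\le(\kappa+2)t$. By (FS), the measurements available to a retained pair depend only on $\mathbf y^0$ and on earlier retained inputs. By induction on $t$, every retained input $\tilde u^i_t$ takes exactly its old value.

Local costs outside $S'=B(S,\ell)$ are therefore unchanged. Those inside $S'$ involve only inputs in $S''=B(S,2\ell)$, and the inputs in $S$ are now zero. By (1),

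$$J(\mathbf K^S)-J(\mathbf K)\le2Y|S'|+4\Lambda\Gamma^2q(S''\setminus S)-q(S)/\Gamma .$$

Consequently,

$$2\Gamma\big(J(\mathbf K^S)-J(\mathbf K)\big)\le a\big(YV|S|+\hat q(S''\setminus S)\big)-\hat q(S). \tag{2}$$

Define $b_j=Y(4aV)^j$, $S_j=\{i:\hat q_i>b_j\}$ and $m_j=\hat q(S_j)$. For $j\ge1$ we have

$$|S_j|\le m_j/b_j,\qquad\hat q(S_j''\setminus S_j)\le V|S_j|b_{j-1}+m_{j-1}-m_j.$$

So for $S=S_j$, the right side of (2) is at most $a(m_{j-1}-m_j)-m_j/2$.

If this quantity is nonpositive for some $j\le j_*$, use that $j$. Otherwise $m_j\le m_{j-1}/(1+\frac1{2a})$ for all $j\le j_*$. In that case use $j=j_*$, for which the right side of (2) is at most

$$am_{j_*-1}\le\epsilon m_0\le2\Gamma\epsilon J(\mathbf K).$$

After pruning, every node has input energy at most $2b_{j_*}$. By (1), each block row of $\mathbf Q'$ has squared Frobenius norm at most $2\Gamma b_{j_*}$. The blocks of $\mathbf Q'$ vanish beyond distance $\ell$, so the Schur test gives the norm bound. ∎

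*Proof of Lemma 2.* Apply Lemma 3, with accuracy $\epsilon/8$, to a policy of cost at most $(1+\epsilon/8)J^\star$. Then $J(\mathbf K')\le(1+\epsilon/2)J^\star$ and $\|\mathbf Q'\|\le\epsilon^{-c}$. By strict causality of $\mathbf G$,

$$\mathbf K'=\sum_{j=0}^{N-1}(-\mathbf Q'\mathbf G)^j\mathbf Q'.$$

All entries of $\mathbf K'$ are thus at most $\epsilon^{-c}$ in absolute value. ∎

## Appendix B. Gradient dominance for randomized gains

Fix $\theta\in(0,1/2]$. We treat two temperature profiles at once:

$$\vartheta(f)=\theta\qquad\text{or}\qquad\vartheta(f)=\theta\Big(\frac f{Hn}\Big)^2 .$$

Put $b=2\Lambda^4H^2/\theta$. On the range of $f$, both profiles satisfy $2/b\le\vartheta\le\theta$ and $0\le\vartheta'\le1/n$. Define $U=\varphi(f)$ by $\varphi(f_{\min})=0$ and $\varphi'=(1+\vartheta')/\vartheta$, so that

$$1/\theta\le\varphi'\le b.$$

Let $m$ be the uniform probability measure on the torus. Put $\mathcal Z=\int e^{-U}dm\le1$ and $d\gamma=\mathcal Z^{-1}e^{-U}dm$.

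**Proposition 1.** *For every $\delta>0$ and every smooth $h$,*

$$\int(f-f_{\min})h^2d\gamma\le c(H\delta+\theta\log b)\,n\int h^2d\gamma+e^{cbH\Phi(\delta)}\int\|\nabla h\|^2d\gamma. \tag{3}$$

*Proof.* Delete at most $\delta n$ edges to obtain parts $P$ of at most $\Phi(\delta)$ nodes. Let $z_P$ denote the $d_P$ coordinates owned by $P$, and put

$$\operatorname{gap}_P(z)=f(z)-\min_{z'_P}f(z'_P,z_{-P}).$$

*Global gaps are visible locally.* Let $z^\star$ minimize $f$, and write $f_i=\mathbb EF_i$. Then

$$\sum_P\operatorname{gap}_P(z)\ge\sum_i\sum_P\big[f_i(z)-f_i(z_P^\star,z_{-P})\big].$$

If $B(i,\ell)$ lies in a single part, the inner sum equals $f_i(z)-f_i(z^\star)$. At most $c\delta n$ nodes fail this condition. For each of them, the two expressions differ by at most $cH$. Hence

$$f-f_{\min}\le\sum_P\operatorname{gap}_P+cH\delta n. \tag{4}$$

*Each part has a small gap in equilibrium.* Fix $z_{-P}$. Let $\gamma_P$ be the conditional law of $z_P$, and put $\tilde U=U-\min_{z_P}U$. Then $\operatorname{gap}_P\le\theta\tilde U$. Nonnegativity of relative entropy gives

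$$\int\tilde U\,d\gamma_P\le-\log\int e^{-\tilde U}dm.$$

On the cube of half-width $1/(bH)$ around a minimizer, $\tilde U\le d_P$. Therefore

$$\int\operatorname{gap}_P\,d\gamma_P\le\theta d_P\big(1+\log(\pi bH)\big)\le c\theta d_P\log b. \tag{5}$$

*Departures from equilibrium cost gradient.* We have $\operatorname{gap}_P\le cH\Phi(\delta)$, so $\tilde U\le cbH\Phi(\delta)$. The flat torus has Poincaré constant one. Comparing densities gives

$$\operatorname{Var}_{\gamma_P}h\le e^{cbH\Phi(\delta)}\int\|\nabla_Ph\|^2d\gamma_P.$$

Let $\bar h=\int h\,d\gamma_P$. From $h^2\le2\bar h^2+2(h-\bar h)^2$ and (5),

$$\int\operatorname{gap}_P\,h^2d\gamma_P\le c\theta d_P\log b\int h^2d\gamma_P+e^{cbH\Phi(\delta)}\int\|\nabla_Ph\|^2d\gamma_P .$$

Integrate over $z_{-P}$, sum over $P$, and apply (4). ∎

*Proof of Theorem 1.* Use the constant profile and $h^2=d\nu/d\gamma$. Then

$$\int\|\nabla h\|^2d\gamma=\frac1{4\theta^2}\,\mathbb E_\nu\|\nabla f+\theta\nabla\log\nu\|^2.$$

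Since $H\le\epsilon^{-c}$, we can choose $\delta,\theta\ge\epsilon^c$ so that the first term on the right of (3) is at most $\epsilon n/(2\Lambda^2)\le\epsilon J^\star/2$. Lemma 2 completes the proof. ∎

To control the last iterate, we need an entropy version of (3). Write $\operatorname{Ent}_\gamma(p)=\int p\log\big(p/\!\int p\,d\gamma\big)d\gamma$.

**Proposition 2.** *There are $\theta\ge\epsilon^c$, $A\le\mathcal T(\epsilon)$ and $D\ge\max(n,-\log\mathcal Z)$, with $\theta D\le\epsilon n/(20\Lambda^2)$, such that for either profile and every smooth $h>0$,*

$$\operatorname{Ent}_\gamma(h^2)\le A\int\vartheta\|\nabla h\|^2d\gamma+D\int h^2d\gamma. \tag{6}$$

*Proof.* On the circle, $\int h^2dm=1$ implies $\max h^2\le1+2\pi\|h'\|_{L^2(m)}$. For every $s>0$ it follows that

$$\operatorname{Ent}_m(h^2)\le\log\big(1+2\pi\|h'\|_{L^2(m)}\big)\le s\|h'\|_{L^2(m)}^2+\log(1+2\pi/\sqrt s).$$

By subadditivity of entropy, the outer inequality holds on $\mathbb T^d$ with its last term multiplied by $d$.

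Now normalize $\int h^2d\gamma=1$ and put $p=h^2e^{-U}/\mathcal Z$. Apply the preceding inequality to $\sqrt p$ with $s=(bH)^{-2}$. Since $\|\nabla U\|^2\le db^2H^2$, it gives

$$\int p\log p\,dm\le2\int\|\nabla h\|^2d\gamma+cn\log b .$$

We also have

$$\operatorname{Ent}_\gamma(h^2)=\int p\log p\,dm+\int Uh^2d\gamma+\log\mathcal Z,\qquad U\le b(f-f_{\min}).$$

By (3), inequality (6) holds with $A=e^{cbH\Phi(\delta)}$ and $D=cb(H\delta+\theta\log b)n$. The cube estimate used for (5) gives $-\log\mathcal Z\le cn\log b\le D$.

Finally, $\theta b=2\Lambda^4H^2$ does not depend on $\theta$ or $\delta$. Suitable $\delta,\theta\ge\epsilon^c$ therefore make $\theta D$ as small as claimed. ∎

## Appendix C. Proof of Theorem 2

### C.1 A convergence result for noisy gradient iterations

Fix $\theta,A,D$ from Proposition 2 and put $\sigma(z)=\sqrt{2\vartheta(f(z))}$. Consider

$$z_{k+1}=z_k-\eta\nabla f(z_k)+\sqrt\eta\,\sigma(z_k)g_k+\eta\,\beta(z_k)+\sqrt\eta\,\psi(z_k,g_k,\xi_k), \tag{7}$$

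where the standard Gaussian vectors $g_k$ and the disturbances $\xi_k$ are all independent. Assume that for every $z$,

$$\|\beta(z)\|^2\le\zeta n,\qquad\mathbb E\,\psi(z,g,\xi)=0,\qquad\mathbb E\|\psi(z,g,\xi)\|^2\le\zeta n. \tag{8}$$

**Proposition 3.** *There are $\tau_0\le\mathcal T(\epsilon)$ and $\zeta\ge1/\mathcal T(\epsilon)$ with the following property. If (8) holds, $\eta\le\zeta$ and $T\ge\tau_0/\eta$, then $\mathbb Ef(z_T)\le(1+\epsilon)J^\star$ for every $z_0$.*

*Proof.* By conditioning on an earlier iterate, it suffices to take $T=\lceil\tau_0/\eta\rceil$. Put $\tau=T\eta\in[\tau_0,\tau_0+1]$.

*Step 1: a diffusion that follows the iterates.* We use a feedback coupling in the spirit of Hairer (2002). Let $L=cbH^2$. By Lemma 1 and the bounds on $\vartheta$, the gradient $\nabla f$ is $L$-Lipschitz, and

$$\|\nabla f\|^2\le Ln,\qquad d\,\sigma^2\le Ln,\qquad d\,|\sigma(z)-\sigma(z')|^2\le L\|z-z'\|^2 .$$

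Put $\lambda=4L+1$ and require $\zeta\le1/\lambda$. Realize $\sqrt\eta\,g_k=W_{(k+1)\eta}-W_{k\eta}$ for a Brownian motion $W$. Independently, let $Z_0$ be uniform on $z_0+[-r_1,r_1]^d$, with $r_1\le1$ chosen below. On $[k\eta,(k+1)\eta]$ define $Z_t\in\mathbb R^d$ by

$$dZ_t=\big(-\nabla f(z_k)+\lambda E_k\big)dt+\sigma(Z_t)\,dW_t,\qquad E_k=z_k-Z_{k\eta}.$$

On this interval, the Itô isometry gives

$$\mathbb E\|z_k-Z_t\|^2\le2\mathbb E\|E_k\|^2+3\eta Ln. \tag{9}$$

Subtracting the two dynamics,

$$E_{k+1}=(1-\lambda\eta)E_k+\eta\beta+\sqrt\eta\,\psi+\int_{k\eta}^{(k+1)\eta}\big(\sigma(z_k)-\sigma(Z_t)\big)dW_t .$$

The last two terms have conditional mean zero. Use convexity of $\|\cdot\|^2$ on the first two terms, and (8)–(9) on the last two. This gives

$$\begin{aligned}\mathbb E\|E_{k+1}\|^2&\le(1-\lambda\eta)\mathbb E\|E_k\|^2+3\eta\zeta n+2\eta L\big(2\mathbb E\|E_k\|^2+3\eta Ln\big)\\&\le(1-\eta)\mathbb E\|E_k\|^2+9\eta L^2\zeta n .\end{aligned}$$

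Hence

$$\mathbb E\|E_k\|^2\le(1-\eta)^kdr_1^2+9L^2\zeta n. \tag{10}$$

Write the drift of $Z$ as $-\nabla f(Z_t)+e_t$, where $e_t=\nabla f(Z_t)-\nabla f(z_k)+\lambda E_k$. By (9) and (10),

$$\mathbb E\int_0^\tau\|e_t\|^2dt\le cL^4(r_1^2+\zeta\tau)\,n. \tag{11}$$

*Step 2: the unperturbed diffusion.* Define

$$\mathcal Lh=\vartheta\operatorname{tr}\nabla^2h-\nabla f\cdot\nabla h=e^{U}\operatorname{div}\big(\vartheta e^{-U}\nabla h\big).$$

The second equality follows from the definition of $\varphi$. Thus $\mathcal L$ is symmetric in $L^2(\gamma)$, with Dirichlet form $\int\vartheta\|\nabla h\|^2d\gamma$.

Let $h_t=e^{t\mathcal L}e^{U/2}$, which is smooth and positive on the torus. Let $q(t)=1+e^{4t/A}$, so that $q'=4(q-1)/A$. Following Gross (1975), differentiate and apply (6) to $h_t^{q/2}$:

$$\frac{d}{dt}\log\|h_t\|_{L^q(\gamma)}=\frac{q'\operatorname{Ent}_\gamma(h_t^q)-4(q-1)\int\vartheta\|\nabla h_t^{q/2}\|^2d\gamma}{q^2\int h_t^q\,d\gamma}\le\frac{Dq'}{q^2}.$$

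Since $q(0)=2$ and $\|h_0\|^2_{L^2(\gamma)}=1/\mathcal Z\le e^D$, we obtain $\log\|h_\tau\|_{L^{q(\tau)}(\gamma)}\le D$.

The law of $Z_0$ modulo $2\pi$ has density at most $(\pi/r_1)^de^{bHn}$ with respect to $\gamma$. By Jensen's inequality,

$$\mathbb E\log h_\tau(Z_0)\le D+\frac{d\log(\pi/r_1)+bHn}{q(\tau)}\le2D,$$

provided that we set $\tau_0=\frac A4\log\big(c\log(\pi/r_1)+bH\big)$.

*Step 3: comparison.* The function $w(t,z)=\log h_{\tau-t}(z)$ satisfies

$$\partial_tw+\mathcal Lw+\vartheta\|\nabla w\|^2=0,\qquad w(\tau,\cdot)=U/2.$$

Itô's formula and $\vartheta\ge2/b$ give

$$\tfrac12\mathbb EU(Z_\tau)-\mathbb E\log h_\tau(Z_0)=\mathbb E\int_0^\tau\big(e_t\cdot\nabla w-\vartheta\|\nabla w\|^2\big)dt\le\frac b8\,\mathbb E\int_0^\tau\|e_t\|^2dt .$$

Choose $r_1=\epsilon^c$ with $c$ large, then $\tau_0$ as above, and then $\zeta=r_1^2/(\tau_0+1)$. By (11), the right side is at most $n/2$. Thus $\mathbb EU(Z_\tau)\le5D$, and

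$$\mathbb Ef(Z_\tau)-f_{\min}\le5\theta D\le\epsilon J^\star/4.$$

By (10), the same choices ensure

$$\mathbb E|f(z_T)-f(Z_\tau)|\le\big(Ln\,\mathbb E\|E_T\|^2\big)^{1/2}\le\epsilon J^\star/4.$$

Lemma 2 completes the proof. ∎

### C.2 Bounds on the gradient estimates

*Algorithm 1.* Use the quadratic profile, and set

$$r=r_0\sqrt n,\qquad\eta=\frac{2\theta r_0^2}{H^2dn},\qquad r_0^2=\frac{\zeta}{cH^2}.$$

Write $p=-rg/\|g\|$ and $\hat g=\sqrt d\,g/\|g\|$, with $g$ standard Gaussian. The increment of the algorithm is

$$\sqrt\eta\,\frac{\sqrt{2\theta}}{Hn}\,F(z+p,\xi)\,\hat g .$$

Its mean is $-\eta\nabla f_r(z)$, where $f_r$ is the average of $f$ over the ball of radius $r$ (Flaxman et al., 2005). So (7) holds with $\|\beta\|\le Hr$, and $\psi$ is the centered version of

$$\frac{\sqrt{2\theta}}{Hn}\Big[\big(F(z+p,\xi)-f(z)\big)\hat g+f(z)(\hat g-g)\Big].$$

Lemma 1 gives $\mathbb E(F(z+p,\xi)-f(z))^2\le H^2n+H^2dr^2$. Also

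$$\mathbb E\|\hat g-g\|^2\le\mathbb E(\|g\|^2-d)^2/d=2.$$

Hence $\mathbb E\|\psi\|^2\le c(1+r_0^2n)$, and (8) holds whenever $n\ge c/\zeta$. After enlarging the constant in $\mathcal T$, we have $c/\zeta\le\mathcal T(\epsilon)$ and $\tau_0/\eta\le\mathcal T(\epsilon)dn$.

*Algorithm 2.* Use the constant profile. The costs omitted from $\hat F^i$ are independent of $g^i$. Gaussian integration by parts therefore gives

$$\mathbb E[\hat F^ig^i/r]=-\mathbb E\,\nabla_{z^i}f(z-rg).$$

So (7) holds with $\|\beta\|^2\le H^2r^2d$ and $\mathbb E\|\psi\|^2\le c\eta H^2d/r^2$. The choices $r^2=\zeta/(cH^2)$ and $\eta=\zeta r^2/(cH^2)$ give (8), and neither depends on $n$. ∎

## Appendix D. Proof of Theorem 3

In this appendix $c$ depends only on $\Delta,\Lambda,\kappa,\alpha$. It suffices to obtain a factor $1+c\epsilon$ for $\epsilon\le1/4$. Measurement noise and the baseline policy give $n/\Lambda^2\le J^\star_\infty\le cn$.

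The family is hyperfinite. Indeed, for any $\delta'>0$, subexponential growth gives every nonempty subgraph a ball of uniformly bounded radius $r$ with $|B(i,r+1)|\le(1+\delta'/\Delta)|B(i,r)|$. Cut off that ball and repeat.

Let $N$ be large, $N_0=\lceil\epsilon N\rceil$ and $N'=N-2N_0$. Consider the horizon-$N$ instance in which $K_{t,s}$ is additionally required to vanish unless $N_0\le s\le t<N-N_0$. Call its optimal value $J^\circ$.

*Step 1: the finite problem is nearly as good.* Fix an admissible infinite-horizon policy with expected stage costs $J^{(t)}$. Write $w_{-1}=x_0$. The disturbances are independent and centered, so their contributions to these costs add. Let $h_s$ be the contribution of $w_{s-1}$ to the window $[s,s+N')$.

Take the diagonal block of the policy on this window. Use it during the active times $[N_0,N-N_0)$, and use the baseline elsewhere. Its cost has three sources.

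- By causality, disturbances entering during the active times cost at most $\sum_{t=s}^{s+N'-1}J^{(t)}$ during those times.
- The state inherited from the warm-up has covariance at most $cI\preceq c\Lambda\operatorname{Cov}(w_0)$. It therefore costs at most $ch_s$ during the active times.
- The two margins cost $cN_0n$, plus the exponentially decaying response to the excess inputs $\tilde u_t$. Each $\|\tilde u_t\|^2$ is at most $c$ times the corresponding stage cost.

Together these give

$$J^\circ\le cN_0n+\sum_{t=s}^{s+N'-1}\big(1+c\alpha^{s+N'-t}\big)J^{(t)}+ch_s .$$

Average over $0\le s\le T-N'$, using $\sum_sh_s\le\sum_{t<T}J^{(t)}$. Take the $\liminf$ in $T$ and then the infimum over policies. The result is

$$J^\circ\le NJ_\infty^\star+cN_0n. \tag{12}$$

*Step 2: learn and prune.* Run Algorithm 2 with accuracy $\epsilon\delta/2$. With probability at least $1-\delta/2$, its output satisfies $J(\mathbf K)\le(1+\epsilon)J^\circ$.

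By (1), locality and boundedness of the disturbances, the input energy $\sum_t\|\tilde u_t^i\|^2$ in one rollout is at most $c_Nq_i$, with $c_N$ independent of $n$. By Hoeffding's inequality, $O(c_N^2\log(4n/\delta))$ further rollouts estimate all $q_i$ within a factor of two, with probability at least $1-\delta/2$.

Apply Lemma 3. Here $\Gamma=O(1)$, $Y=O(N)$ and $V=e^{o(N)}$, while $j_*$ is independent of $N$. Therefore

$$J(\mathbf K')\le(1+\epsilon)^2J^\circ,\qquad\|\mathbf Q'\|\le e^{o(N)}.$$

Choose $N$ large enough that this bound implies $\alpha^{N_0}\|\mathbf Q'\|\le1$.

*Step 3: replay.* Apply $\mathbf K'$ with period $N+1$, clearing its memory at the start of each period and keeping the baseline on throughout. Period $k$ starts from a state $\chi_k+w$, where $w$ is fresh noise. The vector $\chi_k$ is centered and independent of that period's disturbances, and $\chi_0=0$.

Only columns of $\mathbf Q'$ at times at least $N_0$ are nonzero. The excess input caused by $\chi_k$ therefore has norm at most

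$$c\alpha^{N_0}\|\mathbf Q'\|\|\chi_k\|\le c\|\chi_k\|.$$

So $\chi_k$ costs at most $c\|\chi_k\|^2$ during the period. This excess input vanishes in the final margin. Hence the contribution of $\chi_k$ to $\chi_{k+1}$ has norm at most $c\alpha^{N_0}\|\chi_k\|\le\|\chi_k\|/2$ for large $N$. This proves exponential stability.

The period's own disturbances contribute at most $cn+c\alpha^{2N_0}J(\mathbf K')$ to the second moments of $\chi_{k+1}$ and of the last input $u_N$. Every period thus costs at most

$$(1+c\alpha^{2N_0})J(\mathbf K')+cn.$$

Divide by $N+1$ and use (12). For large $N$, the average cost is at most $(1+c\epsilon)J^\star_\infty$. ∎

## Appendix E. Proof of Theorem 4

### E.1 A fully decentralized instance

Choose edge signs $\tau_{ij}=\tau_{ji}\in\{\pm1\}$ and set $\tau_{ii}=1$. For $0<\omega\le1/(2\Delta)$, let $\omega_{ij}=\omega$ on edges, $\omega_{ii}=1-\omega\deg(i)$, and $\omega_{ij}=0$ otherwise.

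Node $j$ has state $(x^j,\tilde x^j)\in\mathbb R^2$, one input and one output. All initial-state and noise components are independent uniform signs, and $M_t=R_t=I$. Omitting the additive noises, the plant is

$$\begin{gathered}y_0^j=x_0^j,\qquad x_1^j=8\sum_i\sqrt{\omega_{ij}}\,\tau_{ij}x_0^i,\qquad\tilde x_1^j=\sum_i\sqrt{\omega_{ij}}\,u_0^i,\\ y_1^j=\tilde x_1^j,\qquad x_2^j=u_1^j-x_1^j,\qquad\tilde x_2^j=0,\qquad y_2^j=x_2^j.\end{gathered}$$

The admissible policies are $u_0^j=a_jy_0^j$ and $u_1^j=b_jy_1^j$. Put $V_j=2+2\sum_i\omega_{ij}a_i^2$. The second moments of $y_0^j,u_0^j,y_1^j,u_1^j,y_2^j$ are, in order,

$$2,\qquad2a_j^2,\qquad V_j,\qquad b_j^2V_j,\qquad b_j^2V_j-16\sum_i\omega_{ij}\tau_{ij}a_ib_j+67.$$

Since $(\omega_{ij})$ is doubly stochastic, summing gives

$$J=67n+4\sum_{i,j}\omega_{ij}\Big[(a_ib_j-\tau_{ij})^2+(a_i-\tau_{ij}b_j)^2\Big].$$

Let $(s_i,s_i)$ be the nearer of $\pm(1,1)$ to $(a_i,b_i)$, taking $s_i=1$ in a tie, and let $e_i$ be the distance to it. Let $\operatorname{viol}(s)$ count the edges with $s_is_j\ne\tau_{ij}$.

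With $p=(a_i+b_i)/2$ and $q=(a_i-b_i)/2$, the diagonal bracket equals $(p^2-q^2-1)^2+4q^2$. Since $\big||p|-1\big|\le|p^2-q^2-1|+|q|$, it is at least $e_i^2/4$.

An edge bracket is at least $8\cdot\mathbf 1\{s_is_j\ne\tau_{ij}\}-c(e_i+e_j)$. This follows from smoothness when $e_i,e_j\le1$, and from nonnegativity otherwise. Minimizing $e_i^2/2-c\omega e_i$ over $e_i$ yields

$$J\ge67n+64\omega\operatorname{viol}(s)-c\omega^2n. \tag{13}$$

At $a=b=s$ the cost is exactly $67n+64\omega\operatorname{viol}(s)$. Taking $\epsilon=\omega^2$, we conclude that

$$\mathbb EJ\le(1+\epsilon)J^\star\quad\Longrightarrow\quad\mathbb E\operatorname{viol}(s)\le\min\operatorname{viol}+c\omega n. \tag{14}$$

This instance also proves the claim in Section 3. On a small fixed circle around $\pm(1,1)$, the diagonal bracket has a positive radial derivative. For small $\omega$, it dominates the edge terms. The minimum of $J$ over each of the $2^n$ products of such discs is therefore interior. On a path with $\tau\equiv1$, inequality (13) shows that the minimum with alternating signs has relative error at least $\omega/c$.

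### E.2 Local learning forces hyperfiniteness

Theorem 2 gives one direction of statement 1. For the other, we extract locally determined signs that agree across most edges. Hutchcroft et al. (2026) showed that such signs force hyperfiniteness; we include a short proof for completeness.

Let $\tau_{ij}=\sigma_i\sigma_j$, with independent uniform signs $\sigma_i$, so that $\min\operatorname{viol}=0$. Run an $R$-local learner with accuracy $\omega^2$, and put $X_i=\sigma_is_i$. By (14), we can fix the seed so that

$$\sum_{ij\text{ edge}}\mathbb P_\sigma(X_i\ne X_j)\le c\omega n .$$

The function $X_i$ depends only on the signs in $B(i,R+1)$. It is odd under $\sigma\mapsto-\sigma$, because this change leaves the instance fixed. Its squared Fourier coefficients $p_i(S)=\widehat X_i(S)^2$ thus form a probability distribution on the nonempty subsets of that ball. By Cauchy–Schwarz and Parseval's identity,

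$$\|p_i-p_j\|_1\le4\sqrt{\mathbb P(X_i\ne X_j)}.$$

Any finite family of distributions on a finite set has a joint sampling $S_i\sim p_i$ with $\mathbb P(S_i\ne S_j)\le\|p_i-p_j\|_1$ for all pairs (Kleinberg and Tardos, 2002). By Cauchy–Schwarz again, some realization has at most $c\sqrt\omega\,n$ edges with $S_i\ne S_j$. Delete these edges.

The nodes of a remaining component share one nonempty label, and all lie within distance $R+1$ of any element of that label. Component sizes are therefore bounded in terms of $R$ and $\Delta$. Since $\omega$ can be arbitrarily small, $\mathcal G$ is hyperfinite.

### E.3 Computational hardness

For $\tau_{ij}=-1$ on every edge, $\operatorname{viol}$ counts the uncut edges. On graphs of degree at most three without isolated nodes, (14) approximates the maximum cut within a factor $1-c\omega$. For a sufficiently small constant $\omega$, this is NP-hard (Alimonti and Kann, 2000).

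Minimizing $\operatorname{viol}$ exactly on signed subgraphs of $\mathbb Z^3$ is NP-hard (Barahona, 1982). With $\omega=1/(2cn)$, (14) finds an exact minimizer with probability at least $1/2$, while $1/\epsilon=O(n^2)$.

In both reductions, the square roots in the plant can be rounded to $O(\log n)$ bits. This changes the relevant costs negligibly, because every policy of cost $O(n)$ has $a_i^2,b_i^2=O(n)$. ∎
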